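\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib}
\allowdisplaybreaks
\newcommand{\E}{\operatorname{E}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\U}{\mathcal U}
\newcommand{\D}{\mathcal D}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{Likelihood distortion and Bayesian global robustness:\\ a sharp threshold for posterior collapse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Global robustness w.r.t.\ the likelihood asks how far the posterior can move when the sampling model ranges over a nonparametric neighbourhood. Since this is hard to compute, a derivative is often reported instead. We consider regular $k$-parameter models and all distortions $h$ of the distribution function for which $\log h'$ has $s$-H\"older constant at most $\eps_n\to0$. We show that the local sensitivity gives the global range at every such radius if and only if $s>1/2$. For $0<s\le1/2$ there is a sharp critical radius, which depends on the model only through $k$, and at which an optimal matching cost equals the BIC penalty. For $s<1/2$ this radius has order $n^{s-1}\log n$, far below $n^{-1/2}$. Below it, all distorted posteriors merge in total variation. Just above it, the posterior can be collapsed onto any point of an ellipsoid whose radius, in posterior standard deviations, diverges, although local sensitivities of every fixed order are negligible. We determine the set of posterior means to first order throughout the supercritical regime, and also for density ratio classes of radius much larger than $(\log n)/n$.
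\end{abstract}

\section{Introduction}
\subsection{Background and contributions}
A Bayesian analysis is robust if its conclusions survive plausible changes of the prior, the likelihood and the loss. Global analysis computes the range of a posterior quantity over a class of such changes, while local analysis differentiates it; see \citet{berger}. Classes of priors have been studied extensively, among them the density ratio class \citep{dh} and the distorted band \citep{ars}. Large-sample results are available for the prior \citep{gw} and for the loss \citep{ac}.

The likelihood is harder, because one perturbation of the sampling density enters the posterior $n$ times. \citet{lavine} computed bounds over nonparametric classes of sampling distributions for a given sample. \citet{oss} showed that arbitrarily small total variation or Prokhorov neighbourhoods can make posterior bounds vacuous. In the opposite direction, \citet{sprungk} and \citet{cl} give local Lipschitz bounds in terms of the full log-likelihood, with constants that deteriorate as the posterior concentrates. Recent tractable global methods cover finitely many hyperparameters \citep{odb1} or nonparametric classes of priors \citep{odb2}. These results do not locate the size of a likelihood neighbourhood at which stability ends, nor give the large-sample range beyond it.

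Our starting point is \citet{drm}, who compose the sampling distribution function with a distortion function and express the resulting local sensitivity as a posterior covariance. They leave open the global problem and the use of local curvature. We study the global problem for the H\"older classes of distortions, which run from a density ratio class ($s=0$) to a distorted band ($s=1$).

The main contribution is Theorem~\ref{thm:main}. For $0<s\le 1/2$ it identifies a critical radius $\eps_n^*$, including its constant. Above this radius the set of standardised posterior means is, to first order,
\[
\sqrt n\,\eps_n\,\mathcal K_s+\sqrt{(\eps_n/\eps_n^*-1)\,k\log n}\;\mathbb B ,
\]
where $\mathcal K_s$ is an explicit convex set and $\mathbb B$ is the unit ball. The first summand is the familiar asymptotic bias of robust statistics \citep{rieder}. The second is produced by distortions that put a narrow peak in the likelihood. It is absent for $s>1/2$, and at its onset it is detected neither by the local sensitivity, nor by the curvature, nor by any higher derivative of fixed order. The central step of the proof is that a single distortion, even one chosen after seeing the data, can create only a few such peaks.

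We borrow dyadic bounds and subadditivity from the theory of empirical transport costs \citep{dudley,bb,dss}, where the exponent $1/2$ is known to be critical on the line \citep{gt}. At $s=1/2$ our balance between the height and the volume of a peak is analogous to that in the inequality of \citet{moser}.

\subsection{Notation and setting}
The model consists of Lebesgue densities $f_\theta$ on $\mathbb R$, with distribution functions $F_\theta$, for $\theta\in\Theta\subseteq\mathbb R^k$. The observations $X,X_1,\dots,X_n$ are i.i.d.\ with law $P$ and density $f_{\theta_0}$, where $\theta_0$ is interior to $\Theta$. We write $\vartheta$ for the random parameter and $\Pi^n$ for its posterior. Given estimators $\hat\theta_n$ and a positive definite matrix $\mathcal I$, typically the maximum likelihood estimator and the Fisher information, the standardised parameter is
\[
Z=\sqrt n\,\mathcal I^{1/2}(\vartheta-\hat\theta_n).
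\]
Its posterior density is $\pi_n$, and $\theta(z)$ is the value of $\vartheta$ for which $Z=z$. Lebesgue measure is $\lambda$, the standard Gaussian density is $\phi$, and the Hausdorff distance is $d_H$. For $0\le s\le1$ let
\[
[u]_s=\sup_{x\ne y}\frac{|u(x)-u(y)|}{|x-y|^s},\qquad
\U_s=\Big\{u\in C[0,1]:\ [u]_s\le1,\ \int_0^1u=0\Big\}.
\]
The radii $\eps_n>0$ are non-random and tend to zero, and $\tau_n=\sqrt n\,\eps_n$.

\subsection{Organisation of the paper}
Section~\ref{sec:dist} defines the classes of distortions and states the assumptions. Section~\ref{sec:res} gives the results for smooth, rough and density ratio distortions. Section~\ref{sec:disc} discusses what remains open. All proofs are in Appendix~\ref{sec:proofs}.

\section{The distortion method and global robustness}\label{sec:dist}
A distortion is a differentiable non-decreasing map $h$ of $[0,1]$ onto itself. It replaces $F_\theta$ by $h\circ F_\theta$, and hence $f_\theta$ by $f_\theta\,h'(F_\theta)$. We keep the prior fixed and denote the new posterior by $\Pi_h^n$.

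\begin{definition}
For $u\in C[0,1]$ let $h_u(y)=\int_0^ye^u/\int_0^1e^u$. The H\"older distortion class of radius $\eps$ is $\Gamma_s(\eps)=\{h_{\eps u}:u\in\U_s\}$.
\end{definition}

Thus $h\in\Gamma_s(\eps)$ if and only if $\log h'$ is continuous and $[\log h']_s\le\eps$. The class $\Gamma_0(\eps)$ is given by the density ratio condition $\sup h'\le e^\eps\inf h'$. The class $\Gamma_1(\eps)$ is the band lying, in likelihood ratio order, between the distortions with $h'(y)\propto e^{\mp\eps y}$. By Bayes' rule,
\[
\frac{d\Pi^n_{h_u}}{d\Pi^n}(\theta)\propto e^{V_u(\theta)},\qquad V_u(\theta)=\sum_{i=1}^nu(F_\theta(X_i)).
\]

\begin{definition}
Let $\Delta_n(u)=\E_{\Pi^n_{h_u}}[Z]-\E_{\Pi^n}[Z]$. The global range and the local sensitivity of order $q$ are
\[
\mathcal M_n=\{\Delta_n(\eps_nu):u\in\U_s\},\qquad
\delta_n^{(q)}(u)=\frac{\partial^q}{\partial\alpha^q}\Delta_n(\alpha u)\Big|_{\alpha=0}.
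\]
\end{definition}

Here $\delta_n^{(1)}(u)=\cov_{\Pi^n}[Z,V_u]$ is the measure of \citet{drm} along the path $h_{\alpha u}$, and $\delta_n^{(2)}$ is the curvature. Our assumptions concern only the undistorted model.

\begin{assumption}\label{a1}
We have $\hat\theta_n-\theta_0=O_P(n^{-1/2})$ and, for every $T_n=o(\sqrt n)$,
\[
\sup_{|z|\le T_n}\frac{|\log\{\pi_n(z)/\phi(z)\}|}{1+|z|^2}=o_P(1).
\]
For some $c_0,C_0>0$, with probability tending to one, $\int_{|z|>T}(1+|z|^2)\pi_n\le C_0e^{-c_0T^2}$ for all $0\le T\le\sqrt n$.
\end{assumption}

\begin{assumption}\label{a2}
The map $\theta\mapsto f_\theta\in L^1(\lambda)$ is Lipschitz on a closed ball $\Theta_0$ centred at $\theta_0$, and differentiable at $\theta_0$ with derivative $\dot f$.
\end{assumption}

\begin{assumption}\label{a3}
There are $C$ and $\gamma_0\in(0,1]$ such that, for all distinct $\theta,\theta'\in\Theta_0$ and all $y>0$,
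\[
P\big(|F_\theta(X)-F_{\theta'}(X)|\le y|\theta-\theta'|\big)\le Cy^{\gamma_0}.
\]
\end{assumption}

Assumption~\ref{a1} is the usual Laplace approximation. Assumption~\ref{a3} says that changing the parameter moves almost all of the values $F_\theta(X_i)$. The next result covers the three families fitted in \citet{drm}.

\begin{proposition}\label{prop:ex}
Assumptions \ref{a1}--\ref{a3} hold for the normal, log-normal, gamma and exponential families, under any prior with a finite second moment and a density that is continuous and positive at $\theta_0$.
\end{proposition}

\section{Asymptotic results}\label{sec:res}
\subsection{Global sensitivity under smooth distortion}
Define
\[
b(u)=-\mathcal I^{-1/2}\int u(F_{\theta_0}(x))\dot f(x)\,dx,\qquad \mathcal K_s=\{b(u):u\in\U_s\}.
\]
For $s>0$ the set $\mathcal K_s$ is compact, convex and symmetric. With $\dot F(x)=\int_{-\infty}^x\dot f$, integration by parts shows that $\mathcal K_1$ has support function $v\mapsto\E|v^\top\mathcal I^{-1/2}\dot F(X)|$.

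\begin{theorem}\label{thm:smooth}
Let $1/2<s\le1$ and let Assumptions \ref{a1} and \ref{a2} hold. Uniformly in $u\in\U_s$,
\[
\Delta_n(\eps_nu)=\eps_n\delta_n^{(1)}(u)+o_P(\tau_n)=\tau_nb(u)+o_P(\tau_n).
\]
In particular, $d_H(\mathcal M_n,\tau_n\mathcal K_s)=o_P(\tau_n)$.
\end{theorem}

No rate is imposed on $\eps_n$. Covariances under the undistorted posterior therefore give the global range even when it spans many posterior standard deviations.

\subsection{Global sensitivity under rough distortion}
For i.i.d.\ uniform variables $U_i$ let $W_n=\E\sup_{u\in\U_s}\sum_{i=1}^nu(U_i)$. By Kantorovich duality this is the expected cost of transporting $\sum_i\delta_{U_i}$ to $n\lambda$ at unit cost $|x-y|^s$. We need the following auxiliary fact. For $s<1/2$ its two-sample analogue is in \citet{bb}. A smaller order at $s=1/2$ appears in parts of the literature; see the correction by \citet{bl}. We include a proof of both cases.

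\begin{proposition}\label{prop:const}
For $0<s\le1/2$ there is $\kappa_s\in(0,\infty)$ such that $W_n\sim\kappa_sn^{1-s}$ if $s<1/2$, and $W_n\sim\kappa_{1/2}\sqrt n\log n$ if $s=1/2$.
\end{proposition}

Set
\[
w_n=\begin{cases}\kappa_sn^{1-s},&0<s<1/2,\\ \tfrac12\kappa_{1/2}\sqrt n\log n,&s=1/2,\end{cases}
\qquad \eps_n^*=\frac{k\log n}{2w_n},\qquad a_n=\frac{\eps_n}{\eps_n^*}.
\]

\begin{theorem}\label{thm:main}
Let $0<s\le1/2$ and let Assumptions \ref{a1}--\ref{a3} hold.
\begin{enumerate}
\item[(i)] If $\limsup a_n<1$, then
\[
\sup_{u\in\U_s}\Big\{\|\Pi^n_{h_{\eps_nu}}-\Pi^n\|_{\rm TV}+|\Delta_n(\eps_nu)|\Big\}
=\begin{cases}o_P(1),&s<1/2,\\ O_P(a_n),&s=1/2.\end{cases}
\]
\item[(ii)] If $\liminf a_n>1$ and $\rho_n=\sqrt{(a_n-1)k\log n}$, then
\[
d_H(\mathcal M_n,\ \tau_n\mathcal K_s+\rho_n\mathbb B)=o_P(\tau_n+\rho_n).
\]
\item[(iii)] Suppose that $\liminf a_n>1$ and $\tau_n=O(\rho_n)$, and fix $\xi\in(0,1)$. There is a sequence $r_n=o(n^{-1/2})$, with $r_n=n^{-1+o(1)}$ if $s<1/2$, for which the following holds. For each $z^*\in\tau_n\mathcal K_s+(1-\xi)\rho_n\mathbb B$ one can choose $h\in\Gamma_s(\eps_n)$, depending on the data, so that uniformly in $z^*$
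\[
\E_{\Pi_h^n}|Z-z^*|+\Pi_h^n\big(|\vartheta-\theta(z^*)|>2r_n\big)=o_P(1).
\]
For $z^*\in(1-\xi)\rho_n\mathbb B$ it can be chosen so that, in addition, its Bayes factor against the undistorted model tends to infinity in probability.
\end{enumerate}
\end{theorem}

To interpret the threshold, consider $s<1/2$. A distortion can raise the log-likelihood by $\eps_nw_n$ on a ball of radius about $1/n$. Near $\theta(z)$ this ball has posterior mass about $n^{-k/2}e^{-|z|^2/2}$. The peak therefore prevails when
\[
\eps_nw_n>\tfrac k2\log n+\tfrac12|z|^2,
\]
and $\frac k2\log n$ is the penalty of \citet{schwarz}. The theorem shows that no other distortion does better. At $s=1/2$ all scales between $1/n$ and $1$ contribute equally to $W_n$, but only those below $n^{-1/2}$ help to build a peak. This accounts for the factor $1/2$ in $w_n$.

\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{thm:main}, for every fixed $q\ge1$,
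\[
(\eps_n^*)^q\sup_{u\in\U_s}|\delta_n^{(q)}(u)|=\begin{cases}o_P(1),&s<1/2,\\O_P(1),&s=1/2,\end{cases}
\]
whereas $\sup_{u\in\U_s}|\Delta_n(2\eps_n^*u)|=(1+o_P(1))\sqrt{k\log n}$.
\end{corollary}

Hence the condition $s>1/2$ in Theorem~\ref{thm:smooth} is necessary, and it cannot be relaxed by adding finitely many terms of the Taylor series.

\begin{remark}
As usual in global analysis, the extremal elements depend on the data. By (iii), collapse cannot be prevented by discarding the elements of the class with small marginal likelihood. By contiguity, our results also hold if the data come from $h_n\circ F_{\theta_0}$ for any non-random $h_n\in\Gamma_0(C/\sqrt n)$.
\end{remark}

\subsection{Global sensitivity under density ratio distortion}
\begin{theorem}\label{thm:ratio}
Let $s=0$, let Assumptions \ref{a1}--\ref{a3} hold, and suppose that $n\eps_n/\log n\to\infty$. Then
\[
d_H\big(\mathcal M_n,\sqrt{2n\eps_n}\,\mathbb B\big)=o_P(\sqrt{n\eps_n}).
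\]
\end{theorem}

\begin{example}
Take the exponential model with rate $\theta$ and a gamma prior. Here $\mathcal I=\theta_0^{-2}$ and $\E|\dot F(X)|=1/(4\theta_0)$. To first order, the posterior mean of the rate can move by $\pm\theta_0\eps_n/4$ over $\Gamma_1(\eps_n)$ and by $\pm\theta_0\sqrt{2\eps_n}$ over $\Gamma_0(\eps_n)$. At radius $0.01$ these formulas give $0.25\%$ and $14\%$, although both classes change the density by at most about $1\%$ at every point.
\end{example}

\section{Discussion}\label{sec:disc}
Whether a local analysis of the likelihood can replace a global one depends on the smoothness that one is prepared to assume for the distortion. Above H\"older exponent $1/2$ it can. At or below that exponent the range acquires a second component, whose onset and size are, in standardised units, the same for all models of a given dimension that satisfy our assumptions.

Some questions remain. We have not treated the window $a_n\to1$, or the density ratio class at radii of order $(\log n)/n$. For $s=1/2$ below the threshold we give only an upper bound. Power distortions have unbounded $\log h'$ and would require weighted classes. Finally, the proofs use univariate continuous data, and the thresholds may be different for multivariate or rounded observations.

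\appendix
\section{Proofs}\label{sec:proofs}
\subsection*{Proofs for Section~\ref{sec:dist}}
\begin{proof}[Proof of Proposition~\ref{prop:ex}]
These are regular exponential families, so Assumption~\ref{a2} holds. By Taylor's theorem and concavity in the natural parameter, the log-likelihood minus its maximum is $-(1+o_P(1))|z|^2/2$ on $|z|\le T_n$, and is at most $-c(|z|^2\wedge n)$ everywhere with probability tending to one. Integration against the prior gives Assumption~\ref{a1}.

Assumption~\ref{a3} is invariant under smooth reparametrisation and increasing transformations of $X$, and passes to subfamilies. We may thus use the natural parameter, with statistic $t(x)=(x,x^2)$ or $(x,\log x)$. Call a family of functions $D$ non-degenerate if $P(|D(X)|\le y)\le Cy^\gamma$ for all $y>0$, with common $C,\gamma>0$. If $D$ is $C^1$ with at most three monotone pieces, then $\int_{|D|\le y}|D'|\le6y$, so
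\[
P(|D|\le y)\le P(|D'|\le\sqrt y\,f_{\theta_0})+6\sqrt y .
\]
For such functions, non-degeneracy passes from $D'/f_{\theta_0}$ to $D$.

The functions $v_1+v_2x$ with $|v|=1$ are non-degenerate, as one sees by separating the cases $|v_2|\le\sqrt y$ and $|v_2|>\sqrt y$. Let $\Lambda=\log(f_\theta/f_{\theta'})/|\theta-\theta'|$. Since $f_{\theta_0}$ is bounded in the normal case and $xf_{\theta_0}(x)$ in the gamma case, $|\Lambda'|/f_{\theta_0}\ge c|v_1+v_2x|$ for a unit vector $v$. As $\Lambda$ has at most two monotone pieces, it is non-degenerate, and $D=(F_\theta-F_{\theta'})/|\theta-\theta'|$ has at most three. If $\Theta_0$ has a small radius $r$, then $|D'|/f_{\theta_0}\ge c|\Lambda|e^{-r|t|}$ and $\E e^{r|t(X)|}<\infty$. By Markov's inequality $D'/f_{\theta_0}$ is non-degenerate, and hence so is $D$.
\end{proof}

\subsection*{Proofs for Section~\ref{sec:res}}
We drop the index $n$ from $\eps,\tau,\rho,w$. Put $w=\sqrt n$ if $s>1/2$, $w=n$ if $s=0$, and $A=\eps w$. As $\U_1\subset\U_{3/4}$, we may assume $s<1$. We identify $z$ with $\theta(z)$; integrals and volumes in the parameter space refer to $z$.

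Estimates involving the data are made on the intersection of $\{\sqrt n|\hat\theta_n-\theta_0|\le M\}$ with events of probability tending to one. There $1+|z|\asymp1+\sqrt n|\theta-\theta_0|$. Constants and $o(\cdot)$ terms are non-random and uniform in $u$ and $\theta$, but may depend on $M$ and on fixed auxiliary numbers $\eta,\xi$. Letting $M\to\infty$ gives the statements in probability.

We use two standard inequalities \citep{blm}. By the bounded differences inequality, if each of $n^{Cm}$ statistics changes by at most $d$ when one observation changes, then all lie within $C'd\sqrt{nm\log n}$ of their means, except with probability $1/n$. By Bernstein's inequality, a sum of independent variables bounded by $d$, with total second moment $v$, lies within $C(\sqrt{vx}+dx)$ of its mean, except with probability $2e^{-x}$.

Let $\D_j$ be the partition of $[0,1]$ into $2^j$ equal intervals, and let $J=\lceil\frac12\log_2n\rceil$. For a function $\varphi$, let $\varphi_j$ be the step function of its averages over $\D_j$, with $\varphi_\infty=\varphi$, and let $\omega_j(\varphi)$ be its largest oscillation on an interval of $\D_j$. For $u\in\U_s$ we have $\omega_j(u)\le2^{-js}$. For a signed measure $\mu$ with total variation norm $\|\mu\|$, put $\|\mu\|_j=\sum_{I\in\D_j}|\mu(I)|$. Then
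\begin{equation}\label{chain}
\begin{gathered}
|\mu(\varphi_{i'}-\varphi_i)|\le\sum_{j=i+1}^{i'}\omega_{j-1}(\varphi)\|\mu\|_j,\\
|\mu(\varphi_i)|\le\|\varphi\|_\infty\|\mu\|_i,\qquad|\mu(\varphi-\varphi_{i'})|\le\omega_{i'}(\varphi)\|\mu\|.
\end{gathered}
\end{equation}

Fix a grid $G\subset\Theta_0$ of at most $n^C$ points, containing $\theta_0$, and a measurable rounding $\theta\mapsto[\theta]\in G$ on $\Theta_0$ with error at most $n^{-4/s}$ (at most $n^{-4}$ if $s=0$). For a Borel set $E$ define the signed measures
\[
\nu_{\theta,E}(\varphi)=\sum_{i=1}^n\mathbf 1_E(X_i)\varphi(F_\theta(X_i))-n\int_E\varphi(F_\theta)\,dP,\qquad\nu_\theta=\nu_{\theta,\mathbb R}.
\]
We have $\|\nu_{\theta,E}\|\le2n$ and, by Cauchy--Schwarz, $\E\|\nu_{\theta,E}\|_j\le\sqrt{n2^jP(E)}$. Thus, for any non-random family of polynomially many pairs $(\theta,E)$, bounded differences give
\begin{equation}\label{cell}
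\|\nu_{\theta,E}\|_j\le\sqrt{n2^jP(E)}+C\sqrt{n\log n}\quad(j\le3J),\qquad
\|\nu_\theta\|_j\le2\sqrt{n2^j}\quad(j\ge J).
\end{equation}
By Assumption~\ref{a2}, $\|F_\theta-F_{\theta'}\|_\infty\le C|\theta-\theta'|$ on $\Theta_0$, and the law of $F_\theta(X)$ is within total variation $C|\theta-\theta_0|$ of the uniform law.

\begin{proof}[Proof of Proposition~\ref{prop:const}]
Write $\nu=\nu_{\theta_0}$ and $M_n(j)=\E\sup_{u\in\U_s}\nu(u_j-u_J)$. We also prove that, for every $\eta>0$ and large $n$,
\begin{equation}\label{M}
M_n(\infty)\sim w,\qquad M_n(J+l)\le\{(1+\eta)l+C\}\,w/J\quad\text{for all }l\ge0\text{ if }s=1/2.
\end{equation}

Let $s<1/2$. Define $\widetilde W(x)$ like $W_n$, using a Poisson process of intensity $x$. Since $|u|\le1$, the function $\widetilde W$ is $1$-Lipschitz and $|\widetilde W(n)-W_n|\le\sqrt n$. At intensity $mx$, cut $[0,1]$ into $m$ equal intervals and split $u$ into its interval averages and a remainder. By scaling, the remainder contributes at most $m^{1-s}\widetilde W(x)$. The averages sum to zero and are $s$-H\"older as a function of the left endpoints. Apply \eqref{chain}, up to level $\lceil\log_2m\rceil$, to the measure $\mu$ that puts the centred counts at these endpoints. As $\E\|\mu\|_j\le\sqrt{mx2^j}$ and $\E\|\mu\|\le m\sqrt x$, we get
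\[
\widetilde W(mx)\le m^{1-s}\{\widetilde W(x)+C\sqrt x\}.
\]
So $\limsup_yy^{s-1}\widetilde W(y)\le x^{s-1}\widetilde W(x)+Cx^{s-1/2}$ for every $x$, and a finite limit exists. Centring $-\dist(\cdot,\{U_i\})^s$ gives $W_n\ge\frac n2(4n)^{-s}$, so the limit is positive. By \eqref{chain}, $|M_n(\infty)-W_n|\le Cn^{3/4-s/2}=o(w)$.

Let $s=1/2$. For a Brownian motion $B$, put $\Psi(i,j)=\E\sup_u\int(u_j-u_i)\,dB$ and $\Psi(j)=\Psi(0,j)$. Splitting the sum at level $i$, and optimising separately on the intervals of $\D_i$ with Brownian scaling, gives respectively
\begin{equation}\label{sub}
\Psi(j)-\Psi(i)\le\Psi(i,j)\le\Psi(j-i).
\end{equation}
Hence $\Psi(l)/l$ has a finite limit $\beta$. To see that $\beta>0$, let $\psi_I$ be one period of a sine on $I$, let $\chi_I$ be the normalised Haar function of $I$, and let $\sigma_I$ be the sign of $\int\chi_I\,dB$. The function $u=c\sum_{j<l}\sum_{I\in\D_j}2^{-j/2}\sigma_I\psi_I$ lies in $\U_{1/2}$ for an absolute $c>0$, because $\sum_j2^{-j/2}(1\wedge2^jy)\le C\sqrt y$. For $I\in\D_j$ with $j<l$,
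\[
\E\Big[\sigma_I\int(\psi_I)_l\,dB\Big]=\sqrt{2/\pi}\int\psi_I\chi_I=c'2^{-j/2}.
\]
Thus $\Psi(l)\ge cc'l$.

Poissonising $n$ changes $\E\sup_u\nu(u_j-u_i)$ by at most $\sqrt n$. The counts of $\D_j$ are then independent with mean $x=n2^{-j}$. By quantile coupling they can be written $x+\sqrt x(g_I+e_I)$, where the pairs $(g_I,e_I)$ are i.i.d., $g_I$ is standard Gaussian, $\E e_I=0$, and $\zeta(x)^2=\E e_I^2\to0$ as $x\to\infty$. Applying \eqref{chain} to the errors gives
\[
\big|n^{-1/2}\E\sup_u\nu(u_j-u_i)-\Psi(i,j)\big|\le1+2(j-i)\zeta(n2^{-j}).
\]
For a large fixed $q$, the last factor is arbitrarily small for all $j\le2J-q$. By \eqref{chain}, all levels beyond $2J-q$ together contribute at most $C(q+1)\sqrt n$. With \eqref{sub}, this gives $W_n\sim2\beta J\sqrt n$, $M_n(\infty)\sim\beta J\sqrt n$ and $M_n(J+l)\le\{(1+\eta/2)\beta l+C\}\sqrt n$. The claims follow with $\kappa_{1/2}=\beta/\log2$.
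\end{proof}

Let $z_0$ correspond to $\theta_0$. For $u\in\U_s$ define
\[
H_u=V_u-\nu_{\theta_0}(u_J)+\sqrt n\,b(u)^\top z_0\quad\text{on }\Theta,\qquad R_u(\theta)=\nu_{[\theta]}(u-u_J)\quad\text{on }\Theta_0.
\]
The posterior density under $h_{\eps u}$ is proportional to $e^{\eps H_u}\pi_n$. The first lemma reduces the problem to the fine-scale part $R_u$.

\begin{lemma}\label{lem:exp}
Let $0<s<1$. On any set $|z|\le T_n=o(\sqrt n)$,
\begin{equation}\label{exp}
H_u=\sqrt n\,b(u)^\top z+R_u+o(w+\sqrt n|z|).
\end{equation}
If $s>1/2$, then $R_u=o(\sqrt n)$, and $|H_u|\le C\sqrt n(1+|z|)$ on $\Theta$. If $s\le1/2$, then $|H_u-R_u|\le Cn^{3/4-s/2}(1+|z|)$ on $\Theta_0$. Finally, there is $C_1$ such that
\begin{equation}\label{tail}
\int_{|z|>T}(1+|z|^2)e^{\eps|H_u|}\pi_n\le Ce^{-c_0T^2/2}\quad\text{if }C_1(1+\sqrt A+\tau)\le T\le\sqrt n.
\end{equation}
\end{lemma}

\begin{proof}
On $\Theta_0$ we have $V_u=\nu_{\theta_0}(u_J)+D_u+Q_u+R_u+O(1)$, where
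\[
D_u=n\int u(F_\theta)(f_{\theta_0}-f_\theta),\qquad Q_u=(\nu_{[\theta]}-\nu_{\theta_0})(u_J).
\]
Here we used $\int u(F_\theta)f_\theta=0$. By Assumption~\ref{a2} and equicontinuity of $\U_s$, we have $|D_u|\le C\sqrt n(1+|z|)$, and $D_u=\sqrt n\,b(u)^\top(z-z_0)+o(\sqrt n(1+|z|))$ for $|z|\le T_n$.

For $s<1/2$, \eqref{chain} and \eqref{cell} give $|Q_u|\le Cn^{3/4-s/2}$. For $s\ge1/2$, let $\sigma$ take the values $\pm1$ and be constant on the intervals of $\D_j$. Then $\sigma(F_\theta(X))\ne\sigma(F_{\theta_0}(X))$ with probability at most $C2^j|\theta-\theta_0|$. Bernstein's inequality with $x=C(2^j+\log n)$, and a union bound over $\sigma$, $\theta\in G$ and $j\le J$, give
\[
\|\nu_\theta-\nu_{\theta_0}\|_j\le C(2^j+\log n)\big(1+\sqrt{n|\theta-\theta_0|}\big).
\]
So $|Q_u|\le Cn^{3/4-s/2}(1+|z|)^{1/2}$. In all cases $Q_u=o(w+\sqrt n|z|)$. This proves \eqref{exp} and the bound on $H_u-R_u$.

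By \eqref{chain} with $i=J$, $i'=2J$, and by \eqref{cell}, we have $|R_u|\le Cw$, and $|R_u|\le Cn^{3/4-s/2}$ if $s>1/2$. Also $|H_u|\le Cn$ everywhere, and $|z|\ge c\sqrt n$ outside $\Theta_0$. Hence $|H_u|\le C\{w+\sqrt n(|z|\wedge\sqrt n)\}$ on $\Theta$. For large $C_1$ and $T\le T'\le\sqrt n$, this gives $\eps|H_u|\le c_0T'^2/2$ on $|z|\le2T'$, and $\eps|H_u|\le c_0n/2$ everywhere. Summing the tail bound of Assumption~\ref{a1} over dyadic shells proves \eqref{tail}.
\end{proof}

The next lemma bounds the height of the peaks of $R_u$ and their total volume, simultaneously for all $u$.

\begin{lemma}\label{lem:few}
Let $0<s\le1/2$ and $0<\eta\le1/4$. For every $u\in\U_s$ there is $\ell_u:\Theta_0\to\{0,\dots,2J\}$ with
\begin{equation}\label{vol}
\lambda\{z:\ell_u\ge l\}\le C2^{-(k-\eta)l}\qquad(l\ge1)
\end{equation}
and the following properties.
\begin{enumerate}
\item[(a)] $|R_u|\le(1+o(1))w+Cn^{(1-s)/2}|z|$.
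\item[(b)] If $s<1/2$, then $|R_u|\le n^{-c}w$ wherever $\ell_u\le(1-\eta)J$.
\item[(c)] If $s=1/2$, then $|R_u|\le\{(1+\eta)\ell_u+C\}w/J+Cn^{1/4}|z|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Changing one observation changes $\sup_u\nu_\theta(u_j-u_J)$ by at most $2\cdot2^{-Js}$. We can couple the $F_\theta(X_i)$ with i.i.d.\ uniform variables so that the expected number of disagreements is at most $Cn|\theta-\theta_0|$. The centrings differ by at most $Cn|\theta-\theta_0|2^{-Js}$. Therefore, for $\theta\in G$ and $j\in\{J,\dots,3J,\infty\}$,
\begin{equation}\label{height}
\big|\sup_u\nu_\theta(u_j-u_J)-M_n(j)\big|\le Cn^{-s/2}\big(\sqrt{n\log n}+n|\theta-\theta_0|\big).
\end{equation}
As $\U_s=-\U_s$, (a) follows from \eqref{M}.

Fix $1\le l\le2J$ and put $j=J+l$, $m=\lceil2^{\eta l/(k+1)}\rceil$ and $r=m2^{-j}$. Take $\theta_1,\dots,\theta_m\in G$ at mutual distances at least $r$, and let $\bar\nu=m^{-1}\sum_p\nu_{\theta_p}$. By Assumption~\ref{a3}, for $p\ne p'$ the values $F_{\theta_p}(X)$ and $F_{\theta_{p'}}(X)$ fall in the same interval of $\D_j$ with probability at most $Cm^{-\gamma_0}$. Hence
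\[
\sum_{I\in\D_j}\E\bar\nu(I)^2\le n(m^{-1}+Cm^{-\gamma_0}),\qquad\E\|\bar\nu\|_j\le Cm^{-\gamma_0/2}\sqrt{n2^j}.
\]
One observation changes $\|\bar\nu\|_j$ by at most $2$, and there are at most $n^{Cm}$ tuples. Since $m^2\log n\le C2^j$, the deviation $C\sqrt{nm\log n}$ is at most $C\sqrt{n2^j/m}$. With $\gamma=\eta\gamma_0/(2k+2)$, we obtain for all $l$, all such tuples and all $u$ that
\[
|\bar\nu(u_j-u_{j-1})|\le t_l:=C2^{-\gamma l}\sqrt n\,2^{j(1/2-s)}.
\]
Consequently $\{\theta\in G:\nu_\theta(u_j-u_{j-1})>t_l\}$ does not contain $m$ points at mutual distances at least $r$, and the same holds for $-u$. The set
\[
B_l(u)=\{\theta\in\Theta_0:|\nu_{[\theta]}(u_j-u_{j-1})|>t_l\}
\]
is thus covered by $2m$ balls of radius $2r$. Its volume in $z$ is at most $Cm(\sqrt n\,r)^k\le C2^{-(k-\eta)l}$. Let $\ell_u(\theta)$ be the largest $l$ with $\theta\in B_l(u)$, or $0$ if there is none. Then \eqref{vol} holds.

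For (b), expand $u-u_J$ in the levels $J+l$. By \eqref{cell}, those with $l\le(1-\eta)J$ contribute at most $Cw2^{-\eta J(1/2-s)}$. Each level with $(1-\eta)J<l\le(1+\gamma)J$ contributes at most $t_l\le Cw2^{-\gamma J/4}$. By the last bound in \eqref{chain}, the remainder is at most $Cw2^{-\gamma sJ}$.

For (c), bound the levels up to $J+\ell_u$ by \eqref{height} and \eqref{M}. The others contribute at most $\sum_lt_l+2n2^{-3J/2}\le C\sqrt n\le Cw/J$.
\end{proof}

For the converse we need a peak of nearly maximal height with no competing peak elsewhere. Let $L=\lceil\sqrt J\rceil$, and put $K=2J-3L$ if $s<1/2$ and $K=J+2L$ if $s=1/2$. The sequence $r_n=2^{L-K}$ has the orders stated in Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:peak}
Let $0\le s\le1/2$, and let $G'$ consist of the grid points within a non-random distance $o(1)$ of $\theta_0$. For every $\theta^*\in G'$ there is a continuous $\varphi$ with $[\varphi]_s\le1$ and $\|\varphi\|_\infty\le2^{-Js}$ such that
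\[
\nu_{\theta^*}(\varphi)\ge w-o(w+n|\theta^*-\theta_0|),\qquad\nu_\theta(\varphi)=o(w)\quad\text{for }\theta\in G,\ |\theta-\theta^*|\ge r_n.
\]
If $s=0$, then $\varphi$ is also $n^2$-Lipschitz.
\end{lemma}

\begin{proof}
\emph{Step 1: small sets.} Consider polynomially many non-random pairs $(\theta,E)$ with $\max P(E)\to0$. Then $\nu_{\theta,E}(\varphi)=o(w)$, uniformly over all $\varphi$ with $\|\varphi\|_\infty\le C2^{-Js}$ and $\omega_j(\varphi)\le C2^{-js}$ for $j\ge J$. Indeed, for $s>0$, \eqref{chain} and \eqref{cell} between the levels $J$ and $2J+q$ give the bound $o(w)+C2^{-qs}n^{1-s}$ for every fixed $q$. For $s=0$, use $\|\nu_{\theta,E}\|\le2nP(E)+\|\nu_{\theta,E}\|_0=o(n)$.

\emph{Step 2: construction.} Write $Y_i=F_{\theta^*}(X_i)$ and $d(y)=\dist(y,2^{-K}\mathbb Z)$. We build $\varphi$ so that $\|\varphi\|_\infty\le2^{-Ks}$ and, for each $I\in\D_K$, its restriction to $I$ depends only on the observations with $Y_i\in I$.

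For $s=0$ and $y\in I$ put
\[
\varphi(y)=\big(1-n^2\dist(y,\{Y_i:Y_i\in I\})\big)_+\wedge n^2d(y).
\]
Its support has length at most $2/n$. By \eqref{cell}, only $o(n)$ indices have $d(Y_i)<n^{-2}$, and all others have $\varphi(Y_i)=1$. So $\nu_{\theta^*}(\varphi)=n-o(n)$.

Let $s>0$. On each $I\in\D_K$, choose $v$ to maximise $\nu_{\theta^*}(v\mathbf 1_I)$, to within $2^{-K}$, among functions on $I$ with integral zero and H\"older constant at most $1$. Choosing from a countable dense set makes this measurable. By the choice of $K$,
\[
\Sigma:=\sqrt n\sum_{j=J}^{K+2L}2^{j(1/2-s)}=o(w).
\]
For every $u\in\U_s$ the function $u-u_K$ is admissible on each $I$, and $|\nu_{\theta^*}(u_K-u_J)|\le C\Sigma$. By \eqref{height} and \eqref{M}, $\nu_{\theta^*}(v)\ge w-o(w+n|\theta^*-\theta_0|)$.

It remains to join the pieces of $v$ without losing a constant factor. On each $I$, let $P_jv$ interpolate $v$ linearly at the points of $2^{-j}\mathbb Z$, and set
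\[
e=\frac1L\sum_{j=K+L+1}^{K+2L}(v-P_jv).
\]
We have $|v-P_jv|\le2^{-js}$, and $P_jv$ is $2^{j(1-s)}$-Lipschitz on $I$. For $x,y\in I$ and $t=2^j|x-y|$, the H\"older quotient of $v-P_jv$ is therefore at most $\min(1+t^{1-s},2t^{-s})$. Its excess over $1$ has a bounded sum over $j$. Hence $e$ has H\"older constant at most $1+C/L$ on each $I$, and $|e|\le2^{-(K+L)s}$. Moreover $|P_jv|\le2^{-Ks}$ and $\omega_i(P_jv)\le\min(2^{-is},2^{j(1-s)-i})$ for $i\ge K$. So \eqref{chain} and \eqref{cell} give $|\nu_{\theta^*}(v-e)|\le C\Sigma$.

Let $\tilde e$ be $e$ truncated to $[-d^s/2,d^s/2]$. If $x$ and $y$ lie in different intervals of $\D_K$, then $d(x),d(y)\le|x-y|$. Thus $[\tilde e]_s\le1+C/L$ on all of $[0,1]$. The difference $e-\tilde e$ is supported on the non-random set $\{d\le2^{1/s-K-L}\}$, whose length is at most $C2^{-L}$. By Step 1, $\nu_{\theta^*}(e-\tilde e)=o(w)$. The function $\varphi=\tilde e/(1+C/L)$ has the required properties at $\theta^*$.

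\emph{Step 3: other parameter values.} Fix $\theta\in G$ with $|\theta-\theta^*|\ge r_n$. Let $E$ be the set of $x$ for which $F_\theta(x)$ and $F_{\theta^*}(x)$ lie in the same interval of $\D_K$. By Assumption~\ref{a3}, $P(E)\le C2^{-\gamma_0L}$, so $\nu_{\theta,E}(\varphi)=o(w)$ by Step 1.

For $I\in\D_K$ let $p_I=P(F_{\theta^*}(X)\in I)\le1/2$, $q_I=P(F_\theta(X)\in I)$, $N_I=\#\{i:Y_i\in I\}$ and $g=\varphi(F_\theta)\mathbf 1\{F_\theta\in I,\,F_{\theta^*}\notin I\}$. Then $\nu_{\theta,E^c}(\varphi\mathbf 1_I)=\sum_ig(X_i)-n\int g\,dP$. Condition on the indices with $Y_i\in I$ and on those observations. This fixes $g$, and the other observations are i.i.d.\ from $P$ conditioned on $F_{\theta^*}\notin I$. Bernstein's inequality gives
\[
\Big|\sum_ig(X_i)-\frac{n-N_I}{1-p_I}\int g\,dP\Big|\le C2^{-Ks}\big(\sqrt{nq_I\log n}+\log n\big),
\]
with a failure probability small enough for a union bound over $\theta^*,\theta,I$. Since $|N_I-np_I|\le C\sqrt{n\log n}$ and $|\int g\,dP|\le2^{-Ks}q_I$, the same bound holds with $n$ in place of the fraction. Summing over $I$, with $\sum_I\sqrt{q_I}\le2^{K/2}$ and $2^K\log n\le n$, yields
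\[
|\nu_{\theta,E^c}(\varphi)|\le C2^{K(1/2-s)}\sqrt{n\log n}=o(w).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Suppose first that $\tau$ is bounded. By Lemma~\ref{lem:exp} and Assumption~\ref{a1}, uniformly in $0\le\alpha\le\eps$ and on compact sets of $z$,
\[
H_u/\sqrt n=b(u)^\top z+o(1),\qquad e^{\alpha H_u}\pi_n=e^{\alpha\sqrt n\,b(u)^\top z}\phi(z)(1+o(1)).
\]
The bounds \eqref{tail} and $|H_u|\le C\sqrt n(1+|z|)$ give uniform integrability. Hence
\[
\frac{\partial}{\partial\alpha}\Delta_n(\alpha u)=\cov_{\Pi^n_{h_{\alpha u}}}[Z,H_u]=\sqrt n\{b(u)+o(1)\}.
\]
Setting $\alpha=0$ identifies $\delta_n^{(1)}$, and integrating over $\alpha$ proves the claim.

By passing to subsequences, it remains to treat $\tau\to\infty$. Put $S=\tau$, $T=C_2S$ with $C_2$ large, and
\[
p_u(z)=\exp\{\eps H_u-\tau^2|b(u)|^2/2\}\,\pi_n(z).
\]
By \eqref{exp}, \eqref{tail} and Assumption~\ref{a1},
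\begin{equation}\label{tilt}
\begin{gathered}
\log p_u(z)=-\tfrac12|z-\tau b(u)|^2+\eps R_u+o(S^2)\quad(|z|\le T),\\
\int_{|z|>T}(1+|z|^2)p_u\le Ce^{-c_0T^2/2}.
\end{gathered}
\end{equation}
Here $\eps R_u=o(S^2)$. Thus $\int p_u\ge e^{-o(S^2)}$, while for each $\xi>0$ the integral of $(1+|z|)p_u$ over $|z-\tau b(u)|>\xi S$ is at most $e^{-cS^2}$. The mean is therefore $\tau b(u)+o(\tau)$. Since $\E_{\Pi^n}[Z]=o(1)$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Fix $a\in(0,1)$. We claim that
\begin{equation}\label{key}
\sup_{u\in\U_s}\int(1+|z|)\big(e^{a\eps_n^*|H_u|}-1\big)\pi_n=\begin{cases}o(1),&s<1/2,\\O(1),&s=1/2.\end{cases}
\end{equation}
Note that $a\eps_n^*w=\frac{ak}2\log n$. By \eqref{tail} we may restrict to $|z|\le(\log n)^{3/4}$, where $\pi_n\le Ce^{-|z|^2/3}$.

If $s<1/2$, Lemma~\ref{lem:exp} gives $\eps_n^*|H_u-R_u|=o(1)$ there. By Lemma~\ref{lem:few}(b), the set $\{\ell_u\le(1-\eta)J\}$ contributes $o(1)$. Its complement has volume at most $Cn^{-k/2+k\eta}$. By Lemma~\ref{lem:few}(a) it contributes at most $n^{(a-1)k/2+k\eta+o(1)}$, which tends to zero for small $\eta$.

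If $s=1/2$, Lemmas~\ref{lem:exp} and \ref{lem:few}(c) give $e^{a\eps_n^*|H_u|}\le Ce^{C|z|}2^{(1+\eta)ak\ell_u}$. By \eqref{vol}, the integral is at most
\[
C+C\sum_{l\ge1}2^{\{(1+\eta)ak-k+\eta\}l},
\]
which is finite for small $\eta$. This proves \eqref{key}.

Now choose $a\in(\limsup a_n,1)$. For $0\le t\le1$ we have $|e^{tx}-1|\le t(e^{|x|}-1)$. So $\int(1+|z|)|e^{\eps H_u}-1|\pi_n$ is at most $a_n/a$ times the left side of \eqref{key}. By Jensen's inequality and \eqref{key}, $\int e^{\eps H_u}\pi_n\ge c$. Normalising gives (i).

\smallskip
(ii), first inclusion. Now $\rho^2=2A-k\log n\asymp A$. Put $S=\rho+\tau=o(\sqrt n)$ and $T=C_2S$ with $C_2$ large. Then \eqref{tilt} holds as before. With $g_u=(\ell_u/J)\wedge1$, Lemma~\ref{lem:few} gives, in both cases,
\[
\eps|R_u|\le(g_u+2\eta)A+o(S^2)\qquad(|z|\le T).
\]
As $A\ge kJ\log2$ for large $n$, \eqref{vol} gives
\[
\int_{g_u>0}e^{Ag_u}dz\le C\sum_{l=1}^J2^{-(k-\eta)l}e^{Al/J}\le CJe^{\rho^2/2+\eta A}.
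\]
The set $\{g_u>0\}$ has bounded volume. A ball of large constant radius around $\tau b(u)$ therefore contains a set of volume $1$ on which $g_u=0$. Hence $\int p_u\ge e^{-2\eta A-o(S^2)}$. On the other hand, for $\xi>0$ the integral of $(1+|z|)p_u$ over $\{|z|\le T,\ |z-\tau b(u)|>\rho+\xi S\}$ is at most
\[
e^{-(\rho+\xi S)^2/2+2\eta A+o(S^2)}\big(CT^k+CJe^{\rho^2/2+\eta A}\big)\le e^{-\xi^2S^2/2+3\eta A+o(S^2)}.
\]
Choose $\eta$ small in terms of $\xi$, and use the tail bound in \eqref{tilt}. Since $\xi$ is arbitrary,
\begin{equation}\label{upper}
|\Delta_n(\eps u)-\tau b(u)|\le\rho+o(S)\qquad\text{for all }u\in\U_s.
\end{equation}

\smallskip
(iii) Here $S^2\asymp A\asymp\rho^2$. The set $\U_s$ is compact in the uniform norm, and its Lipschitz elements are dense by mollification. So there is a fixed finite set of Lipschitz $u^0\in\U_s$ such that each target satisfies $|z^*-\tau b(u^0)|\le(1-\xi/2)\rho$ for one of them. Take $u^0=0$ if $|z^*|\le(1-\xi)\rho$.

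Let $\theta^*=[\theta(z^*)]$ and take $\varphi$ from Lemma~\ref{lem:peak}. The H\"older quotients of $u^0$ are $o(1)$ at distances below $2^{-J/2}$, and those of $\varphi$ are $o(1)$ at larger distances. Thus
\[
u=(1-o(1))\Big(u^0+\varphi-\int\varphi\Big)\in\U_s
\]
for a suitable scalar factor. We have $b(u)=b(u^0)+o(1)$. By \eqref{chain} and \eqref{cell}, $R_{u^0}$ and $\nu_{[\theta]}(\varphi_J)$ are $o(w)$, so $R_u(\theta)=\nu_{[\theta]}(\varphi)+o(w)$.

On the ball $|\theta-\theta^*|\le1/(n\log n)$, H\"older continuity gives
\[
|\nu_{[\theta]}(\varphi)-\nu_{\theta^*}(\varphi)|\le Cn(n\log n)^{-s}=o(w),
\]
and so $\eps R_u\ge A-o(A)$. This ball has volume $cn^{-k/2}(\log n)^{-k}$ in $z$. By \eqref{tilt},
\[
\log\int p_u\ge A-\tfrac k2\log n-\tfrac12(1-\xi/2)^2\rho^2-o(A)\ge\tfrac14\xi\rho^2-o(A).
\]
Where $|\theta-\theta(z^*)|>2r_n$ we have $\eps R_u=o(A)$ on $\Theta_0$. By \eqref{tilt}, the integral of $(1+|z-z^*|)p_u$ over that region is at most $e^{o(A)}$. As $\sqrt n\,r_n\to0$, this proves the collapse.

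The Bayes factor equals $\int e^{\eps V_u}\pi_n/(\int_0^1e^{\eps u})^n$. If $u^0=0$, then $\|u\|_\infty\le2\cdot2^{-Js}$. So $\eps|V_u-H_u|=o(A)$ and $n\log\int_0^1e^{\eps u}\le\tau^2\|u\|_\infty^2/2=o(A)$. The logarithm of the Bayes factor is then at least $\xi\rho^2/4-o(A)\to\infty$.

\smallskip
(ii), second inclusion. Along subsequences we may assume $\rho=o(\tau)$ or $\tau=O(\rho)$. In the first case \eqref{upper} already bounds the Hausdorff distance by $o(S)$. In the second, apply (iii) and let $\xi\downarrow0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The derivative $\delta_n^{(q)}(u)$ is the joint cumulant under $\Pi^n$ of $Z$ and $q$ copies of $H_u$. By H\"older's inequality its norm is at most $C_q\|Z\|_{L^2(\Pi^n)}\|H_u\|^q_{L^{2q}(\Pi^n)}$. Apply $x^{2q}\le(2q)!\,(e^{|x|}-1)$ and \eqref{key} with $a=1/2$. The last assertion is Theorem~\ref{thm:main}(ii) with $a_n=2$, where $\tau=O(1)$.
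\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
Here $A=n\eps$ and $\log n=o(A)$. Put $\rho=\sqrt{2A}$ and $T=C_2\rho$ with $C_2$ large. For $u\in\U_0$ the oscillation of $\eps V_u$ is at most $A$, so $d\Pi^n_{h_{\eps u}}/d\Pi^n\le e^A$. By Assumption~\ref{a1}, $e^A\int_{|z|>(1+\xi)\rho}|z|\pi_n\to0$ for every $\xi>0$. Hence $\mathcal M_n\subset(1+o(1))\rho\mathbb B$.

Conversely, let $|z^*|\le(1-\xi)\rho$. Take $\varphi$ from Lemma~\ref{lem:peak} at $\theta^*=[\theta(z^*)]$ and put $u=\varphi-\int\varphi\in\U_0$. For $|z|\le T$ we have $V_u(\theta)=\nu_{[\theta]}(\varphi)+o(n)$. As $\varphi$ is $n^2$-Lipschitz, $\eps V_u\ge A-o(A)$ on $|\theta-\theta^*|\le n^{-3}$, a set of volume $e^{-o(A)}$. Therefore $\int e^{\eps V_u}\pi_n\ge e^{\xi A-o(A)}$. The integral of $(1+|z-z^*|)e^{\eps V_u}\pi_n$ over $|\theta-\theta(z^*)|>2r_n$ is at most $e^{o(A)}$, by Lemma~\ref{lem:peak} on $|z|\le T$ and by $\eps V_u\le A$ and Assumption~\ref{a1} on $|z|>T$. So $\Delta_n(\eps u)=z^*+o(1)$, and we conclude by letting $\xi\downarrow0$.
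\end{proof}

\end{document}
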